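\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\HH}{\mathbb H}
\newcommand{\KK}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\calS}{\mathcal S}
\newcommand{\calG}{\mathcal G}
\newcommand{\calO}{\mathcal O}
\newcommand{\dS}{\mathrm d_{\mathcal S}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
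\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cent}{cent}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}
\title{Stochastic Inertial Dynamics Beyond Square-Integrable Noise:\\ An Exact Convergence Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stochastic inertial subgradient system, with viscous damping $\gamma$ and implicit Hessian-driven damping $\Gamma$, that arises from time scaling and averaging. Maulen-Soto, Fadili, Attouch and Ochs proved that its trajectory almost surely converges weakly to a minimizer of the convex objective when the noise level $\rho$ satisfies $\Gamma\rho\in L^2$. We show that this is one of two regimes of convergence. Consider a well-posed problem in a Hilbert space whose solution set is bounded with non-empty interior, and a non-degenerate noise whose temperature $\Gamma\rho^2$ vanishes in a regular way. Then the trajectory converges almost surely if and only if either $\Gamma\rho\in L^2$, or $\int \exp(-c\Gamma^3\rho^2)\,dt/\Gamma<\infty$ for all $c>0$. Otherwise it diverges almost surely. In the new regime the convergence is strong and the limit is deterministic. For $\gamma(t)=\alpha/t$ and $\rho(t)=t^{-p}$, the known range $p>3/2$ becomes $p>1/2$, with the single exception $p=3/2$. For semi-algebraic objectives on $\R^d$ and isotropic noise, we obtain a necessary and sufficient condition with no assumption on the solution set.
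\end{abstract}

\section{Introduction}

\subsection{Problem Statement}
Let $\HH$ and $\KK$ be real separable Hilbert spaces. We wish to solve
\begin{equation}\tag{P}
\min_{x\in\HH}F(x),
\end{equation}
under the hypothesis
\begin{equation}\label{H0}\tag{$\mathrm H_0$}
F:\HH\to\R\cup\{+\infty\}\text{ is proper, lower semicontinuous and convex},\qquad \calS:=\argmin F\neq\emptyset .
\end{equation}

\paragraph{The inertial system.}
Given a viscous damping $\gamma$, set $\Gamma(t)=\int_t^\infty\exp(-\int_t^u\gamma)\,du$. For instance, $\Gamma(t)=t/(\alpha-1)$ when $\gamma(t)=\alpha/t$ with $\alpha>1$. We study, for $t\ge t_0>0$,
\begin{equation}\label{sys}\tag{S-ISIHD}
\begin{cases}
dX=V\,dt,\\
dV\in-\gamma(t)V\,dt-\partial F(X+\Gamma(t)V)\,dt+\sigma(t,X+\Gamma(t)V)\,dW,\\
X(t_0)=X_0,\quad V(t_0)=V_0 .
\end{cases}
\end{equation}
Here $W$ is a cylindrical Brownian motion on $\KK$, and the Hilbert--Schmidt norm of $\sigma(t,x)$ is at most $\rho(t)$. Evaluating the subgradient at $Y=X+\Gamma V$ acts as an implicit Hessian-driven damping. The deterministic system was derived from the gradient flow by Attouch, Bo\c t and Nguyen \cite{ABN}. Its stochastic version is due to Maulen-Soto, Fadili, Attouch and Ochs \cite{MFAO}.

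\paragraph{The known convergence condition.}
The main theorem of \cite{MFAO} states that $X(t)$ almost surely (a.s.) converges weakly to a minimizer if
\begin{equation}\label{L}\tag{L}
\int_{t_0}^\infty\Gamma^2(t)\rho^2(t)\,dt<\infty .
\end{equation}
For $\gamma=\alpha/t$ and $\rho=t^{-p}$, this means $p>3/2$. We ask what happens when \eqref{L} fails.

\subsection{Motivations}
The diffusion term models errors in the subgradient, and making these errors decay quickly is costly. Condition \eqref{L} is most demanding for vanishing damping, which is the case that gives acceleration. The example $F\equiv0$ shows that \eqref{L} cannot be dropped for all objectives at once. That example says nothing, however, about a bounded solution set.

Two quantities govern the answer:
\[
\eps=\Gamma\rho^2\qquad\text{and}\qquad\kappa=\Gamma^3\rho^2 .
\]
The point $Y$ follows a subgradient diffusion at temperature $\eps$, and $X$ is a moving average of $Y$. The variance injected during one averaging window is of order $\kappa$. When $\eps\to0$, the point $Y$ spends most of its time near $\calS$. Under \eqref{L} it comes to rest. Otherwise it keeps moving along $\calS$. If $\kappa$ is large, it crosses $\calS$ many times in each window, and its average may still converge. More noise can therefore restore convergence, and we determine how much is needed.

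\subsection{Objectives and Contributions}
The second regime of convergence is described by the condition
\begin{equation}\label{M}\tag{M}
\int_{t_0}^\infty\exp\big(-c\,\Gamma^3(t)\rho^2(t)\big)\frac{dt}{\Gamma(t)}<\infty\qquad\text{for every }c>0 .
\end{equation}
Our results are the following.
\begin{itemize}
\item The main result is Theorem~\ref{main}. It concerns well-posed problems with a bounded solution set and non-degenerate noise of vanishing temperature. When $\calS$ has non-empty interior, $X(t)$ converges a.s.\ \emph{if and only if \eqref{L} or \eqref{M} holds}. This is an equivalence for each individual objective, smooth or not. Under \eqref{M} the convergence is strong, without Tikhonov regularization, and the limit depends neither on the sample path nor on the initial data.
\item For $\gamma=\alpha/t$, the criterion compares with \cite{MFAO} as follows (Corollary~\ref{cor:alpha}).
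\begin{center}
\begin{tabular}{l|l|l}
noise level $\rho(t)$ & sufficient in \cite{MFAO} & necessary and sufficient\\ \hline
$t^{-p}$, with $p>1/2$ & $p>3/2$ & $p\ne3/2$\\
$t^{-3/2}(\log t)^k$ & $k<-1/2$ & $k<-1/2$ or $k>0$\\
$t^{-3/2}(\log\log t)^k$ & no $k$ & $k>1/2$
\end{tabular}
\end{center}
\item For semi-algebraic objectives on $\R^d$ and isotropic noise, Corollary~\ref{cor:class} settles convergence for every solution set. In the new regime the limit is that of the centroids of the sublevel sets. Example~\ref{ex} shows that semi-algebraicity cannot simply be omitted.
\item Two supporting results allow degenerate, state-dependent noise. Theorem~\ref{attract} gives a.s.\ convergence to the solution set of a well-posed problem, for $\gamma=\alpha/t$ as soon as $\rho=o(t^{-1/2})$. Proposition~\ref{rates} bounds the values at any noise level. For $\alpha>3$ it gives the a.s.\ rate $o(t^{-2})$ for non-smooth $F$ when $t\rho\in L^2$, whereas \cite{MFAO} requires a $C^2$ objective and $t^2\rho\in L^2$.
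\end{itemize}

\subsection{Relation to prior work}

\paragraph{Square-integrable noise.}
The analysis in \cite{MFAO} builds on the first-order results of \cite{MFA,MFA2}. Other geometric dampings are treated in \cite{MFAO2}, and primal-dual inertial systems by Bo\c t and Schindler \cite{BS}. Garrido, P\'erez-Aros and Staudigl \cite{GPS} prove convergence of averaged trajectories for general maximal monotone operators on $\R^d$. The trajectory convergence theorems in these works assume a (weighted) square-integrability of the diffusion term.

\paragraph{Averaging under larger noise.}
That averaging tolerates large noise is a classical idea \cite{PJ}. In continuous time, Mertikopoulos and Staudigl \cite{MS} and Krichene and Bartlett \cite{KB} obtain convergence to the solution \emph{set} and rates on the values for mirror dynamics without square-integrability. Our Section~\ref{sec:avg} is in their spirit. Such results do not decide convergence to a \emph{point} when the minimizer is not unique, and we know of no earlier exact criterion for it. Condition \eqref{M} has the form of a classical sufficient condition in stochastic approximation with step size $1/\kappa$; see \cite{Ben}.

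\paragraph{Zero-temperature limits and ergodicity.}
Selection among minimizers by Gibbs measures goes back to Hwang \cite{Hwang}; see \cite{Dar,WZ} for recent work on the laws of low-temperature diffusions. We need pathwise statements, and our diffusions have no explicit invariant measure in general. Example~\ref{ex} is a convex analogue of the non-convergent Gibbs states of \cite{CH}. Our mixing argument combines two known ideas: equicontinuity together with an accessible point \cite{KPS}, and asymptotic coupling \cite{HMS}. The point here is to make them uniform in the temperature, which we do by steering the process to a strongly exposed point of $\calS$. The same steering estimate proves that the criterion is necessary.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} lists the hypotheses and the results we quote. Section~\ref{sec:avg} contains the estimates valid for general noise. Section~\ref{sec:main} proves the criterion and works out special cases. Three auxiliary lemmas are proved in Appendix~\ref{aux}.

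\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}
We normalize $\min F=0$. We write $\Pi$ for the projection onto $\calS$, $\dS$ for the distance to $\calS$, and $[F\le r]$ for a sublevel set. The centroid of a convex body $C\subset\R^d$ is $\cent C$. The filtration $(\mathcal F_t)$ satisfies the usual conditions. For real processes, $dU\le dU'$ means that $U'-U$ is non-decreasing. The letter $M$ denotes a continuous real local martingale that may change from line to line. We set
\[
A(t)=\int_{t_0}^t\frac{du}{\Gamma(u)},\qquad Q(t)=\int_{t_0}^t\Gamma^2\rho^2\,du=\int_{t_0}^t\kappa\,dA,\qquad I[h](t)=e^{-A(t)}\int_{t_0}^te^{A}h\,dA .
\]
Thus \eqref{L} means $Q(\infty)<\infty$. ``Definable'' means definable in an o-minimal expansion of the real field \cite{vdD}. Semi-algebraic functions are definable.

\subsection{Assumptions on the damping, the objective and the noise}
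We always assume \eqref{H0} and
\begin{gather}
\gamma\text{ is continuous, positive and non-increasing, and }\Gamma(t_0)<\infty;\tag{$\mathrm H_\gamma$}\\
\sigma\text{ and }\rho\text{ are measurable, }\rho\text{ is locally bounded, and }\norm{\sigma(t,x)}_{\HS}\le\rho(t).\tag{$\mathrm H_\sigma$}
\end{gather}
Monotonicity of $\gamma$, which is slightly more than is asked in \cite{MFAO}, gives $\Gamma\ge1/\gamma$. Hence $\Gamma'=\gamma\Gamma-1\ge0$. The function $e^{-A(t)}$ is proportional to $\int_t^\infty\exp(-\int_{t_0}^u\gamma)\,du$, so $A(\infty)=\infty$. Consequently $I[h]$ has the same limit as $h$ whenever $h$ has one. We put $t_n=A^{-1}(n)$.

The remaining hypotheses are used only where stated. The first is well-posedness:
\begin{equation}\label{HF}\tag{$\mathrm H_F$}
F(x_n)\to0\quad\Longrightarrow\quad\dS(x_n)\to0 .
\end{equation}
It is automatic in finite dimension if $\calS$ is bounded, and it follows from any H\"olderian error bound. By convexity along the segment $[\Pi x,x]$, it provides for each $\delta>0$ a constant $\mu_\delta>0$ such that
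\begin{equation}\label{growth}
F(x)\ge\mu_\delta\,\dS(x)\qquad\text{whenever }\dS(x)\ge\delta .
\end{equation}
The next two say that the temperature vanishes and that the coefficients vary regularly:
\begin{gather}
\big(\Gamma(t)+\log A(t)\big)\rho^2(t)\to0\quad\text{as }t\to\infty;\label{He}\tag{$\mathrm H_\eps$}\\
\rho\text{ is positive and }C^1,\text{ and }\Gamma'\text{ and }\Gamma\rho'/\rho\text{ are bounded}.\label{Hr}\tag{$\mathrm H_\rho$}
\end{gather}
For $\gamma=\alpha/t$ they reduce to $t\rho^2\to0$ and $t\rho'=\calO(\rho)$. The last hypothesis is non-degeneracy on $\calS$:
\begin{equation}\label{HS}\tag{$\mathrm H_\Sigma$}
\begin{cases}
\norm{\sigma(t,x)/\rho(t)-\Sigma(\Pi x)}_{\HS}\to0\text{ as }t\to\infty\text{ and }\dS(x)\to0,\text{ where}\\
\Sigma:\calS\to\mathcal L_2(\KK;\HH)\text{ is $L$-Lipschitz, each }\Sigma(x)\text{ has dense range},\\
\text{and }\Sigma\text{ is constant if }\dim\HH=\infty .
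\end{cases}
\end{equation}
We extend $\Sigma$ to $\HH$ by $\Sigma(x)=\Sigma(\Pi x)$, and note that $\norm\Sigma_{\HS}\le1$.

\begin{remark}
Conditions \eqref{L}, \eqref{M}, \eqref{He} and \eqref{Hr} are unchanged when $\rho$ is multiplied by a constant. So in finite dimension we cover every $\sigma(t,x)=\rho(t)\sigma_0(x)$ with $\sigma_0$ bounded, Lipschitz, and surjective on $\calS$. In infinite dimension the noise may still depend on the state outside $\calS$.
\end{remark}

\subsection{Previous results used in the proofs}
Let $y$ and $K$ be continuous paths, with $K$ locally of bounded variation, and let $b$ be positive and continuous. We write $dK\in b\,\partial F(y)\,dt$ if $F(y)$ is locally integrable and
\begin{equation}\label{VI}
\dotp{y-v}{dK}\ge b\,\big(F(y)-F(v)\big)\,dt
\end{equation}
for every continuous path $v$ with $F(v)$ locally integrable.

\begin{definition}
A solution of \eqref{sys} is a continuous adapted triple $(X,V,\Lambda)$ with $dX=V\,dt$, $dV=-\gamma V\,dt-d\Lambda+\sigma(t,Y)\,dW$ and $d\Lambda\in\partial F(Y)\,dt$, where $Y=X+\Gamma V$.
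\end{definition}

Our results hold for every solution. This includes those of \cite{MFAO}, for which $\Lambda$ is absolutely continuous. We quote three facts.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} Let $G$ be proper, lower semicontinuous and convex with $\inte\dom G\ne\emptyset$, and let $\Sigma$ be Lipschitz. For initial data in $\overline{\dom G}$, the equation $dZ=-dK+\Sigma(Z)\,dW$, $dK\in\partial G(Z)\,dt$, has a solution, unique pathwise and in law, and the solutions form a Markov family. A Lipschitz drift may be added. For constant $\Sigma$, the solution is the locally uniform limit of those obtained by replacing $G$ with its Moreau envelopes. See \cite[Theorem~4, Corollaries~6 and~8, Section~3.3]{Ras}, and \cite{Cepa} in finite dimension. (Inequality \eqref{VI} passes to the limit in the construction of \cite{Ras}, by Fatou's lemma.)
\item\label{R2} A non-empty bounded closed convex set $C\subset\HH$ is the closed convex hull of its strongly exposed points \cite{Lin}. These are the points $z\in C$ for which there is $u\in\HH$ such that every maximizing sequence of $\dotp u\cdot$ in $C$ converges strongly to $z$.
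\item\label{R3} If $(\chi_k)$ are $\HH$-valued martingale differences and $\norm{\chi_k}\le w_k$ for constants $w_k$, then $\PP(\max_j\norm{\sum_{k\le j}\chi_k}\ge x)\le2\exp(-x^2/(2\sum_k w_k^2))$ \cite[Theorem~3.5]{Pin}.
\end{enumerate}

\section{From averaging to convergence to the solution set}\label{sec:avg}

\subsection{The averaging formula}
As in \cite{ABN,MFAO}, the identity $\Gamma'=\gamma\Gamma-1$ decouples the system:
\begin{equation}\label{avg}
dY=-\Gamma\,d\Lambda+\Gamma\sigma(t,Y)\,dW,\qquad dX=(Y-X)\,dA,\qquad X=e^{-A}X_0+I[Y].
\end{equation}
Since $e^{-A}+I[1]=1$, Jensen's inequality gives
\begin{equation}\label{jensen}
F(X)\le e^{-A}F(X_0)+I[F(Y)],\qquad\dS(X)\le e^{-A}\dS(X_0)+I[\dS(Y)].
\end{equation}

\subsection{Convergence rates at any noise level}
Part (i) below is the trajectory convergence of \cite{MFAO}. We include a short proof because our class of solutions is larger.

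\begin{proposition}\label{rates}
\begin{enumerate}[label=(\roman*)]
\item Under \eqref{L}, $X(t)$ a.s.\ converges weakly to an $\calS$-valued random variable.
\item Let $\gamma=\alpha/t$ with $\alpha\ge3$, let $z\in\calS$, and assume $F(X_0)<\infty$ a.s. Then
\[
\EE F(X(t))\le\Big(\frac{t_0}t\Big)^{\alpha-1}\EE F(X_0)+\frac{(\alpha-1)^2}{2t^2}\Big(\EE\norm{Y(t_0)-z}^2+Q(t)\Big).
\]
If \eqref{L} fails, then $F(X(t))=\calO\big(t^{-2}Q(t)\log\log Q(t)\big)$ a.s. If \eqref{L} holds, then $F(X(t))$ is a.s.\ $\calO(t^{-2})$, and it is $o(t^{-2})$ when $\alpha>3$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $z\in\calS$, $J(t)=\int_{t_0}^t\Gamma F(Y)\,du$ and $H=\norm{Y-z}^2+2J$. It\^o's formula and \eqref{VI} give
\begin{equation}\label{energy}
dH\le dQ+dM,\qquad d\langle M\rangle\le4H\,dQ .
\end{equation}

(i) The process $H+Q(\infty)-Q$ is a non-negative local supermartingale, so it converges a.s. Hence, a.s., $J(\infty)<\infty$ and $\norm{Y-z}$ converges for all $z$ in a countable dense subset of $\calS$, and thus for all $z\in\calS$. By \eqref{avg}, $X$ is bounded and $\dotp X{z-z'}$ converges for all $z,z'\in\calS$. So $X$ has at most one weak cluster point in $\calS$. Moreover,
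\[
I[F(Y)](t)\le\Gamma(t_0)^{-2}\int_{t_0}^te^{A(u)-A(t)}\,dJ(u)\to0 .
\]
The average $\widetilde X=I[Y]/I[1]$ therefore satisfies $F(\widetilde X)\to0$ and $X-\widetilde X\to0$. By weak lower semicontinuity, all weak cluster points of $X$ lie in $\calS$.

(ii) Here $e^{-A}=(t_0/t)^{\alpha-1}$ and
\[
I[F(Y)](t)=\frac{(\alpha-1)^2}{t^2}\int_{t_0}^t\Big(\frac ut\Big)^{\alpha-3}dJ(u)\le\frac{(\alpha-1)^2}{2t^2}H(t).
\]
We insert this in \eqref{jensen}. The bound in expectation follows from \eqref{energy} by localization. If $Q(\infty)=\infty$, Lemma~\ref{cosh}(i) gives $H=\calO(Q\log\log Q)$. Otherwise $J(\infty)<\infty$, and for $\alpha>3$ the integral tends to zero by dominated convergence.
\end{proof}

\subsection{Convergence to the solution set under vanishing temperature}
The next proof uses an energy that couples the distance from $Y$ to $\calS$ with its average. It requires no pathwise bound on $Y$.

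\begin{theorem}\label{attract}
Assume \eqref{HF} and \eqref{He}. Then $I[\dS(Y)](t)\to0$ and $\dS(X(t))\to0$ a.s. In particular, if the minimizer is unique, $X(t)$ a.s.\ converges strongly to it.
\end{theorem}

\begin{proof}
Fix $\delta,\eta>0$, write $\mu=\mu_\delta$, and define
\[
D=(\dS(Y)-\delta)_+,\quad U=I[D],\quad E=U+\frac{D^2}{\mu\Gamma^2},\quad\Psi=\sqrt{E+\eta^2},\quad w=\frac{U+D}{2\Psi}.
\]
Lemma~\ref{ito}, \eqref{VI} with $v=\Pi Y$, and \eqref{growth} give
\[
dD^2\le(\Gamma^2\rho^2-2\mu\Gamma D)\,dt+dM,\qquad d\langle M\rangle\le4\Gamma^2\rho^2D^2\,dt .
\]
Since $dU=(D-U)\,dA$ and $\Gamma'\ge0$, we get $dE\le(\eps/\mu-U-D)\,dA+dM/(\mu\Gamma^2)$. The square root is concave, so
\[
d\Psi\le\Big(\frac{\eps}{2\mu\eta}-w\Big)dA+dN,\qquad d\langle N\rangle\le\frac{\rho^2D^2}{\mu^2\Gamma\Psi^2}\,dA\le2\mu^{-3/2}\rho^2w\,dA .
\]
Here $dN=dM/(2\mu\Gamma^2\Psi)$, and we used $D\le\sqrt\mu\,\Gamma\Psi$.

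Let $\Delta_n=\int_{t_n}^{t_{n+1}}w\,dA$. By \eqref{He}, there are constants $r_n>0$ with $r_n\log n\to0$ such that $\langle N\rangle$ increases by at most $r_n\Delta_n$ on $[t_n,t_{n+1}]$. We apply the exponential martingale inequality to $\pm N$ with parameter $1/(2r_n)$. Outside an event of probability at most $2n^{-2}$, it gives
\[
\sup_{t\in[t_n,t_{n+1}]}|N(t)-N(t_n)|\le4r_n\log n+\Delta_n/4 .
\]
By the Borel--Cantelli lemma, there are constants $e_n\to0$ such that, a.s., for all large $n$,
\begin{equation}\label{block}
\Psi(t_{n+1})\le\Psi(s)-\int_s^{t_{n+1}}w\,dA+\frac{\Delta_n}2+e_n\qquad\text{for all }s\in[t_n,t_{n+1}].
\end{equation}

Suppose $E\ge\eta^2$ at some time. Then $\Psi\le\sqrt{2E}$, and either $U\ge\eta\sqrt E/2$ or $D\ge\Gamma(t_0)\sqrt{\mu E/2}$. In both cases $w\ge\theta$, for a constant $\theta\in\,]0,\eta]$.

Take $n$ so large that $e_n\le\theta/4$. If $\Delta_n\ge\theta$, we use \eqref{block} with $s=t_n$. If $\Delta_n<\theta$, there is $s\in[t_n,t_{n+1}]$ with $E(s)<\eta^2$, and we use \eqref{block} with that $s$. Together the two cases give
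\[
\Psi(t_{n+1})\le\max\{\Psi(t_n)-\theta/4,\ 3\eta\}.
\]
Hence $U(t_n)\le9\eta^2$ eventually. Since $e^AU$ is non-decreasing, $\limsup U\le9e\eta^2$. As $\eta$ is arbitrary, $U\to0$ a.s. Finally $I[\dS(Y)]\le U+\delta$ with $\delta$ arbitrary, and \eqref{jensen} completes the proof.
\end{proof}

\begin{remark}
The requirement $\eps\to0$ cannot be relaxed to boundedness. Take $F(x)=x^2+x_+^2$ on $\R$, $\sigma=\Gamma^{-1/2}$, $V_0=0$, and $X_0$ with density proportional to $e^{-2F}$. Then $Y(t)$ keeps this law. So $X$ is bounded in $L^2$ and has a constant negative mean, and it cannot converge to $0$ in probability.
\end{remark}

\section{From convergence to the solution set to convergence to a point}\label{sec:main}
Up to and including Theorem~\ref{main}, we assume
\begin{equation}\label{H}\tag{H}
\text{\eqref{HF}, \eqref{He}, \eqref{Hr}, \eqref{HS}},\qquad\inte\dom F\neq\emptyset,\qquad0<\ell:=\operatorname{diam}\calS<\infty .
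\end{equation}
By \eqref{Hr}, $\log\eps$ and $\log\kappa$ are Lipschitz functions of $A$. With $\kappa_n=\kappa(t_n)$, there is therefore a constant $C_1$ such that
\begin{equation}\label{kap}
\kappa_n/C_1\le\kappa\le C_1\kappa_n\qquad\text{on }[t_n,t_{n+1}].
\end{equation}
So \eqref{M} holds if and only if $\sum_ne^{-c\kappa_n}<\infty$ for every $c>0$. In particular, \eqref{M} implies $\kappa\to\infty$ and excludes \eqref{L}.

\subsection{Time scaling by the noise}
When \eqref{L} fails, we use $q=Q(t)\in[0,\infty[$ as the time variable, so that $dA=dq/\kappa$. Put $Z(q)=Y(t)$, $\calG_q=\mathcal F_t$ and $B(q)=\int_{t_0}^t\Gamma\rho\,dW$. Then $B$ is a cylindrical $(\calG_q)$-Brownian motion, and
\begin{equation}\label{Z}
dZ=-dK+\Phi\,dB,\qquad dK\in b\,\partial F(Z)\,dq,\qquad\norm\Phi_{\HS}\le1,
\end{equation}
with $b=1/\eps\to\infty$ and $\Phi=\sigma(t,Y)/\rho$. We write $\EE_q$ and $\PP_q$ for conditioning on $\calG_q$.

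The next two lemmas apply to any process of the form \eqref{Z}, with $b$ deterministic and $\Phi$ progressively measurable.

\begin{lemma}[Confinement]\label{confine}
Suppose $b\ge b_0>0$ on $[q_0,q]$. Let $\delta>0$ and $\lambda=\mu_\delta b_0$.
\begin{enumerate}[label=(\roman*)]
\item $\EE_{q_0}\big[\dS(Z(q))^2+2\int_{q_0}^qbF(Z)\big]\le\dS(Z(q_0))^2+q-q_0$.
\item $\PP_{q_0}(\dS(Z(q))>2\delta)\le4/(\lambda\delta)^2$ on the event $\{\dS(Z(q_0))\le\delta+\lambda(q-q_0)/2\}$.
\item If $Z(q_0)\in\calS$, then $\PP(\sup_{[q_0,q]}\dS(Z)\ge2\delta)\le(1+\lambda^2(q-q_0))/\cosh(\lambda\delta)$.
\end{enumerate}
If $b(q)\to\infty$, then $\dS(Z(q))\to0$ in probability.
\end{lemma}

\begin{proof}
For (i), use Lemma~\ref{ito} with $\delta=0$, then \eqref{VI} with $v=\Pi Z$, and localize. For $D=(\dS(Z)-\delta)_+$, the same two results and \eqref{growth} give $dD^2\le(1-2\lambda D)\,dq+dM$ with $d\langle M\rangle\le4D^2dq$. Lemma~\ref{cosh} then yields (ii) and (iii). For the last claim, let $q\to\infty$ and then $q_0\to\infty$ in (ii).
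\end{proof}

The following estimate drives both directions of the criterion. Its constants do not deteriorate as $b\to\infty$.

\begin{lemma}[Steering]\label{steer}
Let $z$ be a strongly exposed point of $\calS$ and let $\delta>0$. There are $R,\eta,b_0>0$ with the following property. Suppose that, on $[q_0,q_1]$, we have $b\ge b_0$, and $\norm{\Phi-\Sigma(Z)}_{\HS}\le\eta$ whenever $\dS(Z)\le\eta$. Then, for every probability measure $\nu$ on $[q_0+1,q_1]$,
\[
\PP_{q_0}\Big(\int\norm{Z(q)-z}\,\nu(dq)\le4\delta\Big)\ge\frac14e^{-R^2(q_1-q_0)}\qquad\text{on }\{\dS(Z(q_0))\le1\}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=\max\{2/\delta,\,2(1+\ell)\}$. By convexity, a large multiple $u$ of a vector that strongly exposes $z$ satisfies
\[
\dotp u{z-x}\ge4\lambda\norm{x-z}\qquad\text{for all }x\in\calS\text{ with }\norm{x-z}\ge\delta/2 .
\]
Choose a continuous map $h:\HH\to\KK$, bounded by some $R>0$, with $\norm{\Sigma(x)h(x)-u}\le\lambda$ for all $x$. If $\Sigma$ is constant, a constant $h$ exists by density of the range. In finite dimension take $h=\Sigma^\dagger u$, where $\Sigma^\dagger=\Sigma^*(\Sigma\Sigma^*)^{-1}$ is bounded because $\calS$ is compact. Choose $\eta\le\delta/2$ and then $b_0$ so that
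\[
\eta\Big(\frac{4\lambda+\norm u}\delta+R\Big)\le2\lambda,\qquad\frac{b_0\mu_\eta}{1+\ell/\eta}\ge\lambda+R .
\]
Write $r=\norm{Z-z}$. We claim that
\begin{equation}\label{push}
bF(Z)+\dotp{\Phi h(Z)}{z-Z}\ge\lambda r\qquad\text{whenever }r\ge\delta .
\end{equation}
If $\dS(Z)\le\eta$, then $\norm{\Pi Z-z}\ge r-\eta\ge\delta/2$ and $\norm{\Phi h(Z)-u}\le\lambda+\eta R$. The inner product is then at least
\[
4\lambda(r-\eta)-\eta\norm u-(\lambda+\eta R)r\ge\lambda r .
\]
If $\dS(Z)>\eta$, then $r\le(1+\ell/\eta)\dS(Z)$, so $bF(Z)\ge(\lambda+R)r$ by \eqref{growth}. The inner product is at least $-Rr$. This proves \eqref{push}.

Let $\widetilde\PP$ have density $\mathcal E=\exp\big(\int_{q_0}^{q_1}\dotp{h(Z)}{dB}-\frac12\int_{q_0}^{q_1}\norm{h(Z)}^2dq\big)$ with respect to $\PP$. By Girsanov's theorem, $Z$ acquires the drift $\Phi h(Z)$ under $\widetilde\PP$. Put $D=(r-\delta)_+$. Lemma~\ref{ito}, \eqref{VI} with $v=z$, and \eqref{push} give
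\[
dD^2\le(1-2\lambda D)\,dq+d\widetilde M,\qquad d\langle\widetilde M\rangle\le4D^2dq,
\]
with $\widetilde M$ a $\widetilde\PP$-local martingale. On the event considered, $D(q_0)\le1+\ell\le\lambda/2$. By Lemma~\ref{cosh}(ii), $\widetilde\EE_{q_0}r(q)\le\delta+2/\lambda\le2\delta$ for all $q\in[q_0+1,q_1]$.

By Markov's inequality, the event $E=\{\int r\,d\nu\le4\delta\}$ has $\widetilde\PP_{q_0}(E)\ge1/2$. The Cauchy--Schwarz inequality now gives $1/4\le\PP_{q_0}(E)\,\EE_{q_0}\mathcal E^2\le\PP_{q_0}(E)\,e^{R^2(q_1-q_0)}$.
\end{proof}

\subsection{The dynamics at frozen temperature}
For an integer $m\ge1$ and $x\in\overline{\dom F}$, let $Z^{m,x}$ be the solution, given by \ref{R1}, of
\begin{equation}\label{frozen}
dZ=-dK+\Sigma(Z)\,dB,\qquad dK\in m\,\partial F(Z)\,dq,\qquad Z(0)=x .
\end{equation}
Fix $x_0\in\calS$ and define
\[
\phi_m(T,x)=\EE\,\Pi Z^{m,x}(T),\qquad c_m=\phi_m(m,x_0)\in\calS,\qquad\calS_1=\{x\in\overline{\dom F}:\dS(x)\le1\}.
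\]

\begin{lemma}[Mixing, uniformly in the temperature]\label{mix}
We have $\sup_{x\in\calS_1}\norm{\phi_m(T,x)-c_m}\to0$ as $\min\{m,T\}\to\infty$.
\end{lemma}

\begin{proof}
We first show that $\phi_m(T,\cdot)$ is $L_1$-Lipschitz, with $L_1$ independent of $m$ and $T$. If $\Sigma$ is constant, $\norm{Z^{m,x}-Z^{m,x'}}$ is non-increasing by \eqref{VI}, and $L_1=1$.

Otherwise $\dim\HH<\infty$. Let $Z=Z^{m,x}$, and let $Z'$ solve \eqref{frozen} from $x'$ with the additional drift $g=\frac12(L^2+1)(Z-Z')$. It\^o's formula and \eqref{VI} give $\EE\norm{Z(q)-Z'(q)}^2\le e^{-q}\norm{x-x'}^2$. The process $Z'$ solves \eqref{frozen} with $B$ replaced by $B+\int\Sigma(Z')^\dagger g\,dq$, and
\[
\EE\int_0^\infty\norm{\Sigma(Z')^\dagger g}^2dq\le C^2\norm{x-x'}^2
\]
with $C$ depending only on $\Sigma$. We switch $g$ off once $\norm g$ reaches $k$, apply Girsanov's theorem and Pinsker's inequality, and let $k\to\infty$. This shows that the laws of $Z'(T)$ and $Z^{m,x'}(T)$ are within $C\norm{x-x'}$ in total variation. So we may take $L_1=1+C\ell$.

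Let $\omega_m(T)$ be the diameter of $\phi_m(T,\calS_1)$. By Lemma~\ref{confine}(ii) with $\delta=1/2$, there are $e_m\to0$ such that $\PP(Z^{m,x}(q)\notin\calS_1)\le e_m$, both for $x\in\calS_1$, $q=1$, and for $x\in\calS$, $q\ge0$.

Fix $\delta>0$ and a strongly exposed point $z$. By Lemma~\ref{steer}, there is $p_0\in\,]0,1[$ such that, for all large $m$ and all $x\in\calS_1$, the law of $Z^{m,x}(1)$ can be written $p_0\nu_x+(1-p_0)\nu_x'$. Here $\nu_x,\nu'_x$ are probability measures, and $\nu_x$ is carried by the closed ball of radius $4\delta$ about $z$. The Markov property gives
\[
\omega_m(T+1)\le8L_1\delta p_0+(1-p_0)\omega_m(T)+2\ell e_m .
\]
Iterating, $\omega_m(T)\le8L_1\delta+\ell(1-p_0)^{\lfloor T\rfloor}+2\ell e_m/p_0$. Since $\delta$ is arbitrary, $\omega_m(T)\to0$ as $\min\{m,T\}\to\infty$.

For $T''\ge T'$, the Markov property at time $T''-T'$ gives $\norm{\phi_m(T'',x_0)-\phi_m(T',x_0)}\le\omega_m(T')+\ell e_m$. The supremum in the statement is therefore at most $\omega_m(T)+\omega_m(\min\{m,T\})+\ell e_m$.
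\end{proof}

We can identify the limit of $(c_m)$ in two cases. We call the noise \emph{isotropic} if $\HH=\R^d$, $\Sigma$ is constant, and $\Sigma\Sigma^*=\varsigma^2I_d$ for some $\varsigma>0$.
\begin{enumerate}[label=(\alph*)]
\item\label{ca} $\calS$ has non-empty interior.
\item\label{cb} The noise is isotropic and $\cent[F\le r]$ converges as $r\downarrow0$. By Lemma~\ref{tame}, the centroids converge whenever $F$ is definable.
\end{enumerate}
In case \ref{ca}, let $Z^\infty$ be the diffusion with coefficient $\Sigma$ normally reflected in $\calS$. It solves \eqref{frozen} from $x_0$ with $F$ replaced by the indicator function of $\calS$. In $\R^d$, let $\pi_s$ be the probability measure with density proportional to $e^{-sF}$.

\begin{lemma}\label{center}
In case \ref{ca}, $c_m$ converges strongly to $x^\star:=\lim_{T\to\infty}\EE Z^\infty(T)$. For isotropic noise,
\begin{equation}\label{gibbs}
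c_m-\int x\,\pi_{2m/\varsigma^2}(dx)\to0 .
\end{equation}
In case \ref{cb}, $c_m$ converges to $x^\star:=\lim_{r\downarrow0}\cent[F\le r]$.
\end{lemma}

\begin{proof}
Consider case \ref{ca}, and write $Z^m=Z^{m,x_0}$. We use \eqref{VI} for $Z^m$ with $v=Z^\infty$, and for $Z^\infty$ with $v=\Pi Z^m$. This gives
\[
d\norm{Z^m-Z^\infty}^2\le2\dS(Z^m)\,d|K^\infty|+L^2\norm{Z^m-Z^\infty}^2dq+dM,
\]
where $|K^\infty|$ is the total variation of the reflection term. Let $\tau$ be the first time at which $\dS(Z^m)\ge2\delta$ or $|K^\infty|\ge k$. By Gronwall's lemma, $\EE\norm{Z^m-Z^\infty}^2(T\wedge\tau)\le4\delta ke^{L^2T}$. By Lemma~\ref{confine}(iii), $\limsup_m\PP(\tau<T)\le\PP(|K^\infty|(T)\ge k)$.

Letting $m\to\infty$, $\delta\to0$ and $k\to\infty$ in this order, we find that $Z^m(T)\to Z^\infty(T)$ in probability. Hence $\phi_m(T,x_0)\to\EE Z^\infty(T)$. By Lemma~\ref{mix}, $\limsup_m\norm{c_m-\EE Z^\infty(T)}\to0$ as $T\to\infty$. So both limits exist and are equal.

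Now let the noise be isotropic, and set $s=2m/\varsigma^2$. The measure $\pi_s$ is invariant for \eqref{frozen}. Indeed, this is classical when $F$ is replaced by a Moreau envelope. The envelopes are coercive and increase to $F$, so their Gibbs measures converge to $\pi_s$ in total variation. The corresponding solutions converge by \ref{R1}.

Since $e^{-sF}=\int_0^\infty se^{-sr}\mathbf 1_{[F\le r]}\,dr$, the measure $\pi_s$ is a mixture of the uniform laws on the sets $[F\le r]$. The mixing density is proportional to $e^{-sr}\operatorname{vol}[F\le r]$. This volume is positive because $\inte\dom F\neq\emptyset$. It is also non-decreasing, and it is $\calO((1+r)^d)$ by \eqref{growth}. So the mean of the mixing law tends to $0$ as $s\to\infty$.

On $[F\le r]$ we have $\dS\le\delta+r/\mu_\delta$ for every $\delta>0$. It follows that $\int\dS\,d\pi_s\to0$ and, in case \ref{cb}, that $\int x\,d\pi_s\to x^\star$. By invariance, $\int\Pi x\,d\pi_s=\int\phi_m(m,x)\,d\pi_s$. Since $\pi_s(\calS_1)\to1$, Lemma~\ref{mix} shows that the right-hand side is $c_m+o(1)$. This proves \eqref{gibbs}.
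\end{proof}

\subsection{General result}

\begin{theorem}\label{main}
Assume \eqref{H}, and consider any solution of \eqref{sys}.
\begin{enumerate}[label=(\roman*)]
\item If \eqref{L} holds, $X(t)$ a.s.\ converges weakly to an $\calS$-valued random variable.
\item If \eqref{M} holds, $X$ is asymptotic to a deterministic curve that does not depend on the initial data:
\[
\big\|X(t)-I[c_{\lceil1/\eps\rceil}](t)\big\|\to0\quad\text{a.s.}
\]
In cases \ref{ca} and \ref{cb}, $X(t)$ a.s.\ converges strongly to the minimizer $x^\star$ of Lemma~\ref{center}.
\item If neither \eqref{L} nor \eqref{M} holds, then a.s.\ $X(t)$ has no weak limit.
\end{enumerate}
In particular, in cases \ref{ca} and \ref{cb}, the trajectory a.s.\ converges weakly if and only if \eqref{L} or \eqref{M} holds.
\end{theorem}

\begin{proof}
Part (i) is Proposition~\ref{rates}(i). In the other two parts $Q(\infty)=\infty$, and we work with $Z(q)=Y(t)$. Steps 1 to 3 prove (ii), and Step 4 proves (iii).

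\medskip\noindent\emph{Step 1: freezing the temperature.}
Assume \eqref{M} and fix $\delta>0$. By Lemma~\ref{mix}, choose $T>0$ such that $\sup_{x\in\calS}\norm{\phi_m(T,x)-c_m}\le\delta$ for all large $m$. For large $q$, let $m=m(q)=\lceil b(q)\rceil$. Since $b\to\infty$ and $|d\log b/dq|=\calO(1/\kappa)\to0$, we have
\[
|b-m|\le\theta_q\min\{b,m\}\quad\text{on }[q-T,q],\qquad\text{with }\theta_q\to0 .
\]
Let $\widehat Z$ solve the equation in \eqref{frozen} on $[q-T,q]$, with the same $B$, starting from $\Pi Z(q-T)$. Using \eqref{VI} for each process with the other as test path, we get
\[
d\norm{Z-\widehat Z}^2\le\Big[2(b-m)\big(F(\widehat Z)-F(Z)\big)+2\norm{\Phi-\Sigma(Z)}_{\HS}^2+2L^2\norm{Z-\widehat Z}^2\Big]dq+dM .
\]
We integrate and take $\EE_{q-T}$ on the event $\{\dS(Z(q-T))\le\eta\}$. By Lemma~\ref{confine}(i), the second moments are bounded, and the first term contributes at most $\theta_q(\eta^2+2T)$. Put
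\[
\varpi(\eta)=\limsup_{t\to\infty}\ \sup_{\dS(x)\le2\eta}\norm{\sigma(t,x)/\rho(t)-\Sigma(x)}^2_{\HS},
\]
which tends to $0$ with $\eta$ by \eqref{HS}. By Lemma~\ref{confine}(ii), the second term contributes at most $2T\varpi(\eta)+o(1)$, where $o(1)$ is deterministic and tends to $0$ as $q\to\infty$. Gronwall's lemma gives
\[
\EE_{q-T}\norm{Z(q)-\widehat Z(q)}^2\le e^{2L^2T}\big(\eta^2+2T\varpi(\eta)+o(1)\big).
\]
Fix $\eta$ so that this is at most $\delta^2$ for large $q$. We have $\EE_{q-T}\Pi\widehat Z(q)=\phi_m(T,\Pi Z(q-T))$. Off the event above, we use that $\calS$ has diameter $\ell$. We obtain, for all $q$ beyond some deterministic $q_*$,
\begin{equation}\label{bias}
\norm{\EE_{q-T}\Pi Z(q)-c_{m(q)}}\le2\delta+\frac\ell\eta\,\dS(Z(q-T)).
\end{equation}

\medskip\noindent\emph{Step 2: the fluctuations average out.}
Set $\xi(q)=\Pi Z(q)-\EE_{q-T}\Pi Z(q)$ for $q\ge q_*$, and $\xi(q)=0$ before. We take the optional version of the conditional expectation. Then $\norm\xi\le\ell$. With $q_n=Q(t_n)$, define
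\[
\Xi_n=\sup_{q\in[q_n,q_{n+1}]}\Big\|\int_{q_n}^qe^{A-n-1}\xi\,dA\Big\| .
\]
Let $\chi_k$ be the integral of $e^{A-n-1}\xi\,dA$ over $[q_n+kT,q_n+(k+1)T]\cap[q_n,q_{n+1}]$. It is $\calG_{q_n+(k+1)T}$-measurable, and $\EE_{q_n+(k-1)T}\chi_k=0$. So the even terms and the odd terms each form a martingale difference sequence.

Let $w_k$ be $\ell$ times the increase of $A$ on the $k$-th interval. Then $\norm{\chi_k}\le w_k$ and $\sum_kw_k=\ell$, while $w_k\le\ell C_1T/\kappa_n$ by \eqref{kap}. By \ref{R3}, for every $x>0$,
\[
\PP\Big(\Xi_n>2x+\frac{\ell C_1T}{\kappa_n}\Big)\le4\exp\Big(-\frac{x^2\kappa_n}{2\ell^2C_1T}\Big).
\]
By \eqref{M} these probabilities are summable, so $\Xi_n\to0$ a.s. For $t\in[t_n,t_{n+1}]$ we have $\norm{I[\xi](t)}\le\sum_{j\le n}e^{j+1-n}\Xi_j$. Hence $I[\xi]\to0$ a.s.

\medskip\noindent\emph{Step 3: conclusion of (ii).}
In the variable $q$, the operator $I$ integrates against the weight $e^A/\kappa$. The logarithmic derivative of this weight is $\calO(1/\kappa)\to0$. So a shift by $T$ eventually changes it by a factor at most $2$. By Theorem~\ref{attract}, the image under $I$ of the last term of \eqref{bias} tends to $0$ a.s. Together with Step 2, this gives $\limsup\norm{I[\Pi Y-c_{\lceil1/\eps\rceil}]}\le2\delta$ a.s. By \eqref{avg},
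\[
X-I[c_{\lceil1/\eps\rceil}]=e^{-A}X_0+I[Y-\Pi Y]+I[\Pi Y-c_{\lceil1/\eps\rceil}].
\]
The middle term tends to $0$ by Theorem~\ref{attract}, and $\delta$ is arbitrary. This proves the first claim of (ii). The second follows from Lemma~\ref{center}.

\medskip\noindent\emph{Step 4: divergence.}
Assume that $Q(\infty)=\infty$ and that $\sum_ne^{-\bar c\kappa_n}=\infty$ for some $\bar c>0$. Fix a strongly exposed point $z$ and $\delta>0$, and let $R$ be given by Lemma~\ref{steer}. Choose $a\in\,]0,1/2]$ with $R^2C_1a\le\bar c$. For large $n$, set
\[
t_n'=A^{-1}(n+a),\qquad J_n=[Q(t_n)-1,\,Q(t_n')],\qquad p_n=\tfrac14e^{-R^2-\bar c\kappa_n}.
\]
By \eqref{kap}, the length of $J_n$ is at most $1+C_1a\kappa_n$.

There is a set $\mathcal N$ of indices for which the $J_n$ are disjoint and $\sum_{n\in\mathcal N}p_n=\infty$. If $\kappa_n\to\infty$, take all large $n$, since $Q(t_{n+1})-Q(t_n')\ge\kappa_n/(2C_1)>1$ eventually. Otherwise, take a sufficiently sparse subsequence along which $\kappa_n$ is bounded. Define
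\[
\overline Y_n=\frac1a\int_{t_n}^{t_n'}Y\,dA,\qquad E_n=\{\norm{\overline Y_n-z}\le4\delta\},\qquad O_n=\{\dS(Z(\min J_n))\le1\}.
\]
By \eqref{He} and \eqref{HS}, Lemma~\ref{steer} applies on $J_n$ for large $n$. It gives $\PP_{\min J_n}(E_n)\ge p_n\mathbf 1_{O_n}$.

By Lemma~\ref{confine}, $\PP(O_n)\to1$. So the ratio of the partial sums of $\sum_{\mathcal N}p_n\mathbf 1_{O_n}$ and $\sum_{\mathcal N}p_n$ tends to $1$ in $L^1$, and hence $\sum_{\mathcal N}p_n\mathbf 1_{O_n}=\infty$ a.s. The intervals are disjoint and $E_n\in\calG_{\max J_n}$. By L\'evy's conditional Borel--Cantelli lemma, a.s.\ infinitely many $E_n$ occur.

On the other hand, \eqref{avg} gives
\[
\overline Y_n=\frac{X(t_n')-X(t_n)}a+\frac1a\int_{t_n}^{t_n'}X\,dA .
\]
If $X(t)$ converges weakly to some $X^\star$, then so does $\overline Y_n$. Thus, a.s., any weak limit of $X(t)$ satisfies $\norm{X^\star-z}\le4\delta$.

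Since $\ell>0$, \ref{R2} provides two distinct strongly exposed points $z$ and $z'$. Applying the above to both, with $8\delta<\norm{z-z'}$, shows that a.s.\ there is no weak limit.
\end{proof}

\subsection{Concrete cases}

\begin{corollary}[Power-law damping]\label{cor:alpha}
Assume \eqref{H}, and either \ref{ca} or \ref{cb}.
\begin{enumerate}[label=(\roman*)]
\item Let $\gamma=\alpha/t$ with $\alpha>1$. Then $X(t)$ a.s.\ converges weakly if and only if
\[
\int_{t_0}^\infty t^2\rho^2(t)\,dt<\infty\qquad\text{or}\qquad\int_{t_0}^\infty e^{-ct^3\rho^2(t)}\frac{dt}t<\infty\ \text{ for all }c>0 .
\]
For $\rho=t^{-p}$ with $p>1/2$, this means $p\neq3/2$.
\item Let $\gamma=\alpha/t^r$ with $\alpha>0$ and $0\le r<1$, and let $\rho=t^{-p}$ with $p>r/2$. Then $X(t)$ a.s.\ converges weakly if and only if $p\notin[3r/2,\,r+1/2]$.
\end{enumerate}
\end{corollary}

\begin{proof}
Insert $\Gamma=t/(\alpha-1)$, respectively $\Gamma\sim t^r/\alpha$, in \eqref{L} and \eqref{M}.
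\end{proof}

The substitution $u=\log t$ in (i) gives the table of the introduction. For constant damping, \eqref{He} forces $\kappa\to0$, so \eqref{L} is necessary as well as sufficient. The second regime is thus a benefit of vanishing damping.

In finite dimension we can remove all assumptions on $\calS$.

\begin{corollary}\label{cor:class}
Let $F$ be definable on $\R^d$ with $\inte\dom F\neq\emptyset$. Let $\sigma=\rho(t)I_d/\sqrt d$, and assume \eqref{He} and \eqref{Hr}. Then $X(t)$ a.s.\ converges to a minimizer if at least one of the following holds:
\[
\text{\eqref{L}};\qquad\calS\text{ is a singleton};\qquad\calS\text{ is bounded and \eqref{M} holds}.
\]
In all other cases $X(t)$ a.s.\ diverges.
\end{corollary}

\begin{proof}
By Proposition~\ref{rates}, Theorem~\ref{attract} and Theorem~\ref{main}, it remains to treat the case where $\calS$ is unbounded and $Q(\infty)=\infty$. Then $\calS$ contains a ray, with unit direction $e$, and so $F(x+e)\le F(x)$ for all $x$. Inequality \eqref{VI} with $v=Y+e$ gives $\dotp e{d\Lambda}\le0$. Let $N=\int_{t_0}^\cdot\Gamma\dotp e{\sigma\,dW}$. By \eqref{avg},
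\[
\dotp e{X(t)}\ge-\norm{X_0}-\norm{Y(t_0)}+I[N](t),\qquad I[N](t)=\int_{t_0}^t\big(1-e^{A(u)-A(t)}\big)\,dN(u).
\]
The variable $I[N](t)$ is centered Gaussian, and its variance tends to infinity. So the event $\{\limsup I[N]=+\infty\}$ has probability at least $1/2$. The increments of $W$ on a bounded interval contribute a bounded amount to $I[N]$. By Kolmogorov's zero-one law, the event has probability one.
\end{proof}

The last example shows that, when $\calS$ has empty interior, the curve in Theorem~\ref{main}(ii) need not converge.

\begin{example}\label{ex}
Let $T_n\subset\R^2$ be the triangle with vertices $(\pm1,0)$ and $((-1)^n/2,\,4^{-n})$. These triangles decrease to $[-1,1]\times\{0\}$. This segment is the solution set of
\[
F(x)=\sum_{n\ge1}e^{-n^3}\dist(x,T_n)^2,
\]
which is convex with a Lipschitz gradient. Suppose $\log s\in[n^3+n^2,\,n^3+2n^2]$. Then $sF\le2e^{-n^2}$ on $T_n$, which has area $4^{-n}$. By Steiner's formula,
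\[
\int_{\R^2\setminus T_n}(1+\norm x)e^{-sF(x)}dx\le\int_{\R^2\setminus T_n}(1+\norm x)\exp\big(-e^{n^2}\dist(x,T_n)^2\big)dx=\calO(e^{-n^2/2}).
\]
Hence $\int x\,d\pi_s=((-1)^n/6,\,0)+o(1)$, uniformly in this range of $s$.

Take $\gamma=\alpha/t$ and $\sigma=t^{-p}I_2$ with $1/2<p<3/2$, so that \eqref{M} holds. Then $\log(1/\eps)$ is an increasing affine function of $A$. So the $n$-th range of $s$ corresponds to an increase of $A$ of order $n^2$. By Theorem~\ref{main}(ii) and \eqref{gibbs}, both $(1/6,0)$ and $(-1/6,0)$ are a.s.\ cluster points of $X$.
\end{example}

\section{Conclusion}
Square-integrability of $\Gamma\rho$ is one of two ways in which the trajectory of \eqref{sys} can converge. In the other, the noise explores the solution set fast enough for the built-in averaging to select a deterministic minimizer. Between the two, the trajectory diverges almost surely. The second regime needs hypotheses that the first does not. Corollary~\ref{cor:class} and Example~\ref{ex} show that boundedness of $\calS$, and some condition such as \ref{ca} or \ref{cb}, cannot be dropped. We have not treated degenerate noise, noise that varies along $\calS$ in infinite dimension, or the convergence of $(c_m)$ for anisotropic noise when $\calS$ has empty interior.

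\appendix
\section{Auxiliary results}\label{aux}

\subsection{A deterministic result}
\begin{lemma}\label{tame}
Let $F$ be definable on $\R^d$ and satisfy \eqref{H0}, with $\calS$ bounded and $\inte\dom F\ne\emptyset$. Then $\cent[F\le r]$ converges as $r\downarrow0$.
\end{lemma}

\begin{proof}
For $0<r\le1$, the sets $C_r=[F\le r]$ are uniformly bounded convex bodies. Fix a $d$-dimensional simplex $\Delta$. By definable choice, there is a definable family of affine maps $T_r$ such that $T_r\Delta$ is a simplex of largest volume in $C_r$. Then $K_r=T_r^{-1}C_r$ contains $\Delta$. By maximality, the barycentric coordinates of the points of $K_r$ lie in $[-1,1]$.

A bounded definable function of $r$ has a limit at $0$ \cite{vdD}. This applies to the coefficients of $T_r$, and to the support function of $K_r$ in each fixed direction. Hence $K_r$ converges in Hausdorff distance to a convex body containing $\Delta$, and $\cent K_r$ converges. So does $\cent C_r=T_r(\cent K_r)$.
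\end{proof}

\subsection{Stochastic inequalities}
\begin{lemma}\label{ito}
Let $dZ=dJ+\Phi\,dB$ in $\HH$, with $J$ continuous, adapted and locally of bounded variation. Let $C$ be non-empty, closed and convex, with projection $\Pi_C$. For $\delta\ge0$, put $r=\dist(Z,C)$ and $D=(r-\delta)_+$. Then, with $D/r=0$ when $r=0$,
\[
dD^2\le\frac{2D}r\dotp{Z-\Pi_CZ}{dJ}+\norm\Phi_{\HS}^2\,dt+dM,\qquad d\langle M\rangle\le4D^2\norm\Phi^2_{\HS}\,dt .
\]
\end{lemma}

\begin{proof}
Let $C'=\{\dist(\cdot,C)\le\delta\}$. Then $D=\dist(Z,C')$ and $Z-\Pi_{C'}Z=(D/r)(Z-\Pi_CZ)$. For $s<t$,
\[
D^2(t)\le\norm{Z(t)-\Pi_{C'}Z(s)}^2=D^2(s)+2\dotp{Z(s)-\Pi_{C'}Z(s)}{Z(t)-Z(s)}+\norm{Z(t)-Z(s)}^2 .
\]
Sum over a partition of any interval and let the mesh tend to zero. The sums converge in probability, which gives $dD^2\le2\dotp{Z-\Pi_{C'}Z}{dZ}+\norm\Phi_{\HS}^2dt$.
\end{proof}

\begin{lemma}\label{cosh}
Let $Q$ be any deterministic, continuous, non-decreasing function with $Q(t_0)=0$, and let $\lambda\ge0$. Let $D\ge0$ be a continuous adapted process with
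\[
dD^2\le(1-2\lambda D)\,dQ+dM,\qquad d\langle M\rangle\le4D^2dQ .
\]
\begin{enumerate}[label=(\roman*)]
\item If $Q(\infty)=\infty$, then $D^2=\calO(Q\log\log Q)$ a.s.
\item If $\lambda>0$, then $\EE[D^2(t)\mid\mathcal F_{t_0}]\le4/\lambda^2$ on $\{D(t_0)\le\lambda Q(t)/2\}$.
\item If $\lambda>0$ and $D(t_0)=0$, then $\PP(\sup_{[t_0,t]}D\ge\delta)\le(1+\lambda^2Q(t))/\cosh(\lambda\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a>0$, the function $\psi(x)=\cosh(a\sqrt x)$ is smooth, increasing and convex on $[0,\infty[$, and $\psi'+2x\psi''=a^2\psi/2$. It\^o's formula for $\psi(D^2)$ gives
\[
d\cosh(aD)\le\Big(\frac{a^2}2\cosh(aD)-a\lambda\sinh(aD)\Big)dQ+dM .
\]
In particular $e^{-a^2Q/2}\cosh(aD)$ is a non-negative local supermartingale. The maximal inequality, conditionally on $\mathcal F_{t_0}$ and with $a=x/k$, gives
\[
\PP\Big(\sup_{\{Q\le k\}}D\ge D(t_0)+x\Big)\le2e^{-x^2/(2k)}.
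\]
Taking $k=2^n$ and $x^2=4k\log n$, we obtain (i) from the Borel--Cantelli lemma.

Now take $a=\lambda$ and $\varphi=\cosh(\lambda D)$. Since $\sinh\ge\cosh-1$ on $[0,\infty[$, we have $d\varphi\le\lambda^2(1-\varphi/2)\,dQ+dM$. Hence, on the event in (ii),
\[
\EE[\varphi(t)\mid\mathcal F_{t_0}]\le2+e^{-\lambda^2Q(t)/2}\varphi(t_0)\le3 .
\]
As $\varphi\ge1+\lambda^2D^2/2$, this proves (ii). For (iii), apply the maximal inequality to the non-negative supermartingale $\varphi+\lambda^2(Q(t)-Q)$ on $[t_0,t]$.
\end{proof}

\end{document}
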